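# Multi-Batch L-BFGS with an Overlap of One Data Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-batch quasi-Newton methods compute each curvature pair on the data shared by two consecutive batches. The overlap is usually required to be large enough for this pair to approximate the exact one. We prove that a single shared data point suffices. The method keeps the BFGS formula and the curvature pairs unchanged, clears its memory when it is full, and tests each step using the next batch gradient. Gradient errors may be biased and adversarial. For least squares and logistic regression with Gaussian features in dimension $d$, a memory of $\widetilde O(d)$ pairs reaches the statistical accuracy of the batch in $\widetilde O(d)$ iterations, and the condition number enters only through a logarithm. For smaller memories we give explicit rates in terms of the batch size, the overlap size and the memory. For least squares, these rates match the classical conjugate gradient bound up to logarithms once the overlap exceeds an effective rank.

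## 1 Introduction

Large training problems are often solved with gradients computed on sizeable batches that change at every iteration, either by design or because some compute nodes fail to respond. Quasi-Newton methods are attractive in this regime, but a difference of gradients from two different batches is a poor measure of curvature. The multi-batch L-BFGS method of Berahas, Nocedal and Takáč [1, 2] therefore takes this difference on the *overlap* of consecutive batches.

How large must the overlap be? The advice in [2, 3] is that it should not be too small, and the analysis of encoded L-BFGS [4] imposes a uniform spectral condition on it. Berahas and Takáč assess a sampled curvature vector by comparing it with the exact one, in particular by the angle between them. They close by asking for a theory that suggests the batch size and the overlap size, and for a stochastic line search to accompany the method [2, Section 5].

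The standard analysis cannot answer this question. It bounds the eigenvalues of the quasi-Newton matrix and then treats that matrix as an arbitrary preconditioner [2, 5–8], so its rates are no better than those of the gradient method. Better rates for BFGS are known with exact gradients [9, 10], exact Hessian sketches [11], one matrix per data point [12], or growing samples [13]. Xie, Byrd and Nocedal [14] allow bounded gradient errors. They lengthen the differencing interval to make the pairs reliable, and their final accuracy depends on a lower bound for the cosine between the step and the negative gradient.

In this paper we show that the pairs need not be accurate. Our general results, Theorems 3.5 and 3.6, concern smooth convex objectives. To describe them, consider least squares with Gaussian features, covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ and noise variance $\sigma^2$. The data are held by at most $d$ nodes, and an adversary decides which nodes respond. Every batch contains at least $n$ points, and the overlap consists of $b$ fresh points.

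1. **One point suffices.** Let $b=1$, $n\gtrsim d$, and let the memory $m$ be of order $d\log(2d\lambda_1/\lambda_d)$. Every $m$ iterations reduce the expected excess risk by a constant factor, until it reaches the minimax order $\sigma^2d/n$. This happens although the squared cosine between the sampled and exact curvature vectors, in whitened coordinates, has mean $1/d$.

2. **Memory and overlap can be exchanged.** If $m$ exceeds an index $j<d$ by a logarithmic factor, the method needs
$$
\widetilde O\Big(m+\frac{\kappa_j}{m}\Big)\ \text{ iterations},\qquad 
\kappa_j=\frac1{\lambda_d}\Big(\lambda_{j+1}+\frac1b\sum_{i>j}\lambda_i\Big). \tag{1.1}
$$
The batch size required for a given accuracy grows by a factor $\widetilde O(1+\kappa_j/m)$.

3. **The tail sum in (1.1) reflects an actual instability.** If the initial scaling ignores it, the trial steps overshoot by a proportional factor (Proposition 4.4).

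To our knowledge, these are the first global bounds in which unmodified BFGS pairs from an overlap of constant size improve on gradient descent, and on its accelerated variant. We do not claim an advantage over subsampled Newton methods [15], which have access to sample Hessians.

Several ingredients come from earlier work. The determinant argument is due to Powell [16] and Byrd and Nocedal [17]. Updating the matrix after a rejected step appears in [14] and in the linesearch-free BFGS method of Guo and Lewis [18], who also track the determinant along such steps. We replace the usual trace bound by a bound on the distance to the solution in the BFGS metric, a type of potential familiar from the online Newton step [19]. A one-point update adds about $d$ to the whitened trace, but on average it adds only a constant in any fixed direction. This is why the dimension does not degrade the final accuracy.

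Section 2 states the method and Section 3 proves the general theorems. Section 4 derives batch and overlap sizes for regression problems, and Section 5 discusses what remains open.

## 2 A Multi-Batch Quasi-Newton Method

We consider
$$
\min_{w\in\mathbb R^d}F(w)=\mathbb E\,f(w;\xi),
$$
where the expectation may be over a finite training set. For a sample $S$, let $F^S$ be the average of $f(\cdot\,;\xi)$ over $\xi\in S$. A *batch evaluation* at $w$ returns an estimate $g$ of $\nabla F(w)$ and a bound $\tau$ on its squared error. In Section 4, $\tau$ is either a constant or a multiple of the batch loss.

### 2.1 Specification of the Method

The inverse Hessian approximation is updated by the BFGS formula
$$
H_{k+1}=V_k^TH_kV_k+\frac{s_ks_k^T}{y_k^Ts_k},\qquad V_k=I-\frac{y_ks_k^T}{y_k^Ts_k}. \tag{2.1}
$$

**Algorithm 1** (Multi-Batch L-BFGS with an acceptance test)

**Input:** initial point $w_0$, memory $m$, scaling $\gamma>0$, step length $\alpha>0$.

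Obtain $g_0$ from a batch evaluation at $w_0$. For $k=0,1,2,\dots$:

1. If $m$ divides $k$, discard the stored pairs and set $H_k=\gamma^{-1}I$.
2. Set $s_k=-\alpha H_kg_k$.
3. Draw an overlap $O_k$, set $y_k=\nabla F^{O_k}(w_k+s_k)-\nabla F^{O_k}(w_k)$, and apply (2.1).
4. Obtain $(g_k^+,\tau_k^+)$ from a batch evaluation at $w_k+s_k$.
5. If
$$
(g_k^+)^Ts_k+\tfrac12\tau_k^+\le\tfrac14\,g_k^Ts_k, \tag{2.2}
$$
accept the step and set $(w_{k+1},g_{k+1})=(w_k+s_k,g_k^+)$. Otherwise set $(w_{k+1},g_{k+1})=(w_k,g_k)$.

If $g_k=0$, the method stops and all later iterates equal $w_k$. We call the $m$ iterations between two resets a *cycle*. An iteration costs one batch evaluation, $2|O_k|$ sample gradients and $O(d\min\{m,d\})$ further operations.

Compared with [2, Algorithm 1], the initial scaling is fixed, the memory is cleared instead of shifted, and a step can be rejected. No pair is skipped, damped or regularized.

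### 2.2 Sample Generation

The overlap $O_k$ is drawn after $s_k$ has been computed. The batches need not be independent or unbiased.

**Fault-tolerant setting.** The batch consists of the data on the nodes that respond, and the master evaluates $O_k$ itself. The sets of nodes that respond in consecutive iterations may be disjoint.

**Multi-batch setting.** A new batch is drawn for each trial point. The overlap can be a subset of this batch, which is then also evaluated at $w_k$.

## 3 Convergence Analysis

Let $w^\star$ minimize $F$, and write $\Delta(w)=F(w)-F(w^\star)$, $\Delta_k=\Delta(w_k)$ and $e_k=w_k-w^\star$. We assume $\Delta_0>0$. Define
$$
q_k=-g_k^Ts_k,\qquad a_k=\frac{q_k}{\Delta_k},\qquad 
c_k=s_k^T\big(\nabla F(w_k+s_k)-\nabla F(w_k)\big),\qquad 
Z_k=\frac{y_ky_k^T}{y_k^Ts_k}.
$$
Thus $q_k$ is the predicted decrease and $c_k$ is the true curvature along the step. The symbol $\mathbb E_k$ denotes expectation given the history up to and including $s_k$. For the matrix $A$ below, put $\|x\|^2=x^TAx$ and $\|g\|_*^2=g^TA^{-1}g$. The Euclidean norm is $|\cdot|$.

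**Assumptions A**

1. *$F$ is convex and twice continuously differentiable. There are $A\succ0$, $\beta\ge1$ and $D\in[\Delta_0,\infty]$ such that $\nabla^2F\preceq\beta A$ everywhere and $\nabla^2F\succeq A$ on $\mathcal W=\{w:\Delta(w)\le2D\}$.*

2. *There are $\theta\in[0,1/32]$ and $\varepsilon>0$ such that every batch evaluation satisfies*
$$
\|g-\nabla F(w)\|_*^2\le\tau\le\theta\min\{D,\max\{\varepsilon,\Delta(w)\}\}.
$$

3. *Almost surely $y_k^Ts_k>0$, and there are $R>0$ and $\nu\ge0$ such that*
$$
\mathbb E_k\big[Z_k\,e^{\operatorname{tr}(A^{-1}Z_k)/R}\big]\preceq2\beta A,\qquad 
\mathbb E_k\log_+\frac{c_k}{y_k^Ts_k}\le\nu .
$$

4. *There is an orthogonal projector $\Pi$, with kernel of dimension $j$, such that $\mathbb E_k\operatorname{tr}(\Pi Z_k)\le\gamma$.*

The method does not know $A$. The constant $\beta$ measures the variation of the Hessian, as in [20], and equals one for every strongly convex quadratic. Assumption A.4 always holds with $j=d$.

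Suppose the losses are convex and $O_k$ is an independent sample. Then $Z_k$ is bounded by the mean of $\nabla^2F^{O_k}$ along the step, so $\mathbb E_kZ_k\preceq\beta A$. The first inequality in A.3 then holds whenever $\nabla^2F^{O}\preceq\frac R2A$ for all $O$. The second inequality concerns a single scalar. Neither requires the direction of $y_k$ to be accurate.

We set
$$
\mu=\lambda_{\min}(A),\qquad L=\beta\lambda_{\max}(A),\qquad \kappa_\gamma=\gamma/\mu+R\log d .
$$

### 3.1 Limited Memory Case

We first examine the acceptance test. Call step $k$ *short* if $c_k<q_k/8$.

**Lemma 3.1.** *Under Assumptions A, every accepted step satisfies $\Delta_{k+1}\le\Delta_k-q_k/4$, so $\Delta_k$ is nonincreasing. If $\Delta_k>\varepsilon$, then:*

*(a) $g_k^Te_k\ge\Delta_k/2$;*

*(b) a short step satisfies $c_k/q_k\ge a_k/(4\beta)$;*

*(c) a short step with $a_k>4\theta$ is accepted.*

*Proof.* By induction $\Delta_k\le D$. We drop the index $k$. The set $\mathcal W$ is convex and contains $w^\star$, so
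$$
\|x-w^\star\|^2\le2\Delta(x)\qquad(x\in\mathcal W). \tag{3.1}
$$

Suppose first that $w+s\notin\mathcal W$. Choose $t\in(0,1)$ with $\Delta(w+ts)=2D$. By (3.1), $t\|s\|\le4\sqrt D$, and convexity gives
$$
\nabla F(w+s)^Ts\ge D/t\ge\sqrt D\,\|s\|/4 .
$$
The errors in $g$ and $g^+$ have norm at most $\sqrt D/4$. Hence $(g^+)^Ts\ge0$ and $c\ge q$. Such a step is rejected and is not short.

If $w+s\in\mathcal W$, then $c\ge\|s\|^2$ and
$$
F(w+s)-F(w)\le\nabla F(w+s)^Ts-\tfrac12\|s\|^2\le(g^+)^Ts+\tfrac12\tau^+. \tag{3.2}
$$
Together with (2.2), this proves the first claim.

Now let $\Delta>\varepsilon$, so that $\|g-\nabla F(w)\|_*^2\le\theta\Delta$. Part (a) follows from
$$
g^Te\ge\Delta+\tfrac12\|e\|^2-\sqrt{\theta\Delta}\,\|e\|\ge(1-\theta/2)\Delta .
$$
Smoothness gives $\|\nabla F(w)\|_*^2\le2\beta\Delta$, and hence $\|g\|_*^2\le4\beta\Delta$. A short step therefore has $q^2\le\|g\|_*^2\|s\|^2\le4\beta\Delta c$, which is (b).

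In case (c) we have $\|s\|^2\le c<q/8$ and $\theta\Delta<q/4$. Therefore
$$
\nabla F(w+s)^Ts\le c-q+\sqrt{\theta\Delta}\,\|s\|\le\Big(-\frac78+\frac1{\sqrt{32}}\Big)q<0 .
$$
By (3.2), $\Delta(w+s)\le\Delta$, so $\tau^+\le\theta\Delta<q/4$. The left side of (2.2) is then at most $(-\frac78+\frac2{\sqrt{32}}+\frac18)q<-q/4$. ∎

The next three lemmas concern one cycle. We condition on the history before it, number its iterations from zero, and let $H_m$ denote the matrix before the reset. Fix a level $\delta\in[\varepsilon,\Delta_0)$ and put
$$
N=\min\big\{m,\ \inf\{k:\Delta_k\le\delta\}\big\},\qquad \bar N=\mathbb EN,\qquad J=1+\log(\Delta_0/\delta).
$$
The event $\{k<N\}$ is determined before $O_k$ is drawn. The matrices $B_k=H_k^{-1}$ satisfy $B_ks_k=-\alpha g_k$, so the standard BFGS identities read
$$
B_{k+1}=B_k-\frac{\alpha\,g_kg_k^T}{q_k}+Z_k,\qquad 
\frac{\det B_{k+1}}{\det B_k}=\frac{y_k^Ts_k}{\alpha q_k}. \tag{3.3}
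$$
In particular,
$$
B_k\preceq\gamma I+\sum_{i<k}Z_i. \tag{3.4}
$$

The main step is to show that the predicted decrease cannot often be a small fraction of the remaining error.

**Lemma 3.2.** *Under Assumptions A,*
$$
\mathbb E\sum_{k<N}\frac1{a_k}\le\frac{48J}{\alpha}\,(\kappa_\gamma+\beta\bar N).
$$

*Proof.* Let $U_k=e_k^TB_ke_k$. The matrix $B_k-\alpha g_kg_k^T/q_k$ annihilates $s_k$, and $e_{k+1}-e_k$ is either $0$ or $s_k$. Whether or not the step is accepted, we thus have
$$
U_{k+1}=U_k-\frac{\alpha(g_k^Te_k)^2}{q_k}+e_{k+1}^TZ_ke_{k+1}.
$$
For $k<N$, Lemma 3.1(a) gives
$$
\frac{\alpha}{4a_k}\le\frac{U_k-U_{k+1}}{\Delta_k}+\frac{e_{k+1}^TZ_ke_{k+1}}{\Delta_k}. \tag{3.5}
$$

The numerator of the last term is at most
$$
e_k^TZ_ke_k+\mathbf 1\{\Delta(w_k+s_k)\le\Delta_k\}\,(e_k+s_k)^TZ_k(e_k+s_k).
$$
In this expression only $Z_k$ is random under $\mathbb E_k$. By (3.1) and $\mathbb E_kZ_k\preceq2\beta A$, the last term of (3.5) has conditional expectation at most $8\beta$.

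For the other term, let $\tilde Z_k=A^{-1/2}Z_kA^{-1/2}$, $Y_k=\sum_{i<k}\tilde Z_i$ and $\Lambda=\gamma/\mu+\lambda_{\max}(Y_N)$. By (3.1) and (3.4), $U_k\le2\Lambda\Delta_k$ for $k\le N$. Summation by parts, the monotonicity of $\Delta_k$ and the inequality $1-x\le\log(1/x)$ give
$$
\sum_{k<N}\frac{U_k-U_{k+1}}{\Delta_k}
\le\frac{U_0}{\Delta_0}+\sum_{k=1}^{N-1}\frac{U_k}{\Delta_k}\Big(1-\frac{\Delta_k}{\Delta_{k-1}}\Big)\le2\Lambda J .
$$

We bound $\mathbb E\Lambda$ by the method of Ahlswede and Winter [21]. Since $\tilde Z_k$ has rank one,
$$
e^{\tilde Z_k/R}\preceq I+R^{-1}\tilde Z_k\,e^{\operatorname{tr}\tilde Z_k/R},
$$
so A.3 implies $\mathbb E_ke^{\tilde Z_k/R}\preceq e^{2\beta/R}I$. By the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$, the process $e^{-2\beta k/R}\operatorname{tr}e^{Y_k/R}$, stopped at $N$, is a supermartingale. Hence
$$
\mathbb E\exp\big((\lambda_{\max}(Y_N)-2\beta N)/R\big)\le d,
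$$
and Jensen's inequality yields $\mathbb E\Lambda\le\kappa_\gamma+2\beta\bar N$.

Summing (3.5), we obtain
$$
\frac\alpha4\,\mathbb E\sum_{k<N}\frac1{a_k}\le2J(\kappa_\gamma+2\beta\bar N)+8\beta\bar N\le12J(\kappa_\gamma+\beta\bar N).\qquad∎
$$

The determinant controls the opposite problem, that of steps which are too long.

**Lemma 3.3.** *Under Assumptions A,*
$$
\mathbb E\sum_{k<N}\log\frac{c_k}{q_k}\le(\log\alpha+\nu+1)\bar N+j\log(1+2Lm/\gamma).
$$

*Proof.* Let $G=\gamma^{-1}\mathbb E\sum_{k<N}Z_k$. By (3.3), (3.4) and the concavity of $\log\det$,
$$
\mathbb E\sum_{k<N}\log\frac{y_k^Ts_k}{\alpha q_k}=\mathbb E\log\det(B_N/\gamma)\le\log\det(I+G).
$$
Assumptions A.3 and A.4 give $G\preceq(2Lm/\gamma)I$ and $\operatorname{tr}(\Pi G)\le\bar N$. Hadamard's inequality, in an orthonormal basis that diagonalizes $\Pi$, then gives
$$
\log\det(I+G)\le j\log(1+2Lm/\gamma)+\bar N .
$$
It remains to add $\bar N\log\alpha$ and to use $\mathbb E\sum_{k<N}\log_+(c_k/y_k^Ts_k)\le\nu\bar N$. ∎

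From now on we assume
$$
\alpha\le\tfrac18e^{-\nu-2},\qquad m\ge8j\log(e+2Lm/\gamma). \tag{3.6}
$$

**Lemma 3.4.** *Suppose Assumptions A and (3.6) hold. Let $h>0$ satisfy $\theta\le h\le1/32$, and put $\ell=\log(\beta/h)$. Then*
$$
\bar N\le\frac m8+\frac{192\,h\ell J}{\alpha}(\kappa_\gamma+\beta m)+\frac\ell h\,\mathbb E\sum_{k<N}\Big(1-\frac{\Delta_{k+1}}{\Delta_k}\Big).
$$

*Proof.* Lemma 3.3 and (3.6) give
$$
\bar N\le\frac m8+\mathbb E\sum_{k<N}\log\frac{q_k}{8c_k}.
$$
Only short steps contribute positive terms. By Lemma 3.1(b), each such term is at most $\log(\beta/(2a_k))$.

If $a_k\le4h$, this is at most $4h\ell/a_k$, because $a\log(\beta/(2a))$ is increasing on $(0,1/8]$. If $a_k>4h$, the short step is accepted by Lemma 3.1(c), and
$$
\log\frac{\beta}{2a_k}\le\ell\le\frac{\ell a_k}{4h}\le\frac\ell h\Big(1-\frac{\Delta_{k+1}}{\Delta_k}\Big).
$$
Adding these bounds and applying Lemma 3.2 proves the claim. ∎

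We can now state the main theorem. Let
$$
Q=\frac1\alpha\Big(\beta+\frac{\kappa_\gamma}{m}\Big),\qquad \epsilon_0=10^{-5}.
$$
We have not optimized the numerical constants.

**Theorem 3.5.** *Suppose Assumptions A and (3.6) hold, and $\theta\le\epsilon_0/(Q\log Q)$. Let*
$$
\rho=\min\Big\{\frac14,\ \frac{\epsilon_0\,m}{48\,Q\log^2Q}\Big\}.
$$
*Then, for all $t\ge0$, the iterates of Algorithm 1 satisfy $\mathbb E[\Delta_{tm}\mathbf 1\{\Delta_{tm}>2\varepsilon\}]\le(1-\rho)^t\Delta_0$. In particular,*
$$
\mathbb E[F(w_{tm})-F(w^\star)]\le(1-\rho)^t\,[F(w_0)-F(w^\star)]+2\varepsilon .
$$

*Proof.* Consider a cycle that starts with $\Delta_0>2\varepsilon$, and take $\delta=\Delta_0/2$, so that $J\le2$. Let $p=\mathbb E[1-\Delta_N/\Delta_0]$. We claim that $p\ge\rho$.

We may assume $p<1/4$. Since $\mathbb P(N<m)\le2p$, we have $\bar N\ge m/2$. Since $\Delta_k>\Delta_0/2$ for $k<N$, the last expectation in Lemma 3.4 is at most $2p$.

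Choose $h=\epsilon_0/(Q\log Q)$. We have $\beta\le Q$ and $\log Q\ge4$, so
$$
\ell\le3\log Q+\log(1/\epsilon_0)\le6\log Q .
$$
The middle term in Lemma 3.4 is therefore at most $2304\,\epsilon_0m\le m/8$. The lemma gives $m/2\le m/4+2\ell p/h$. Hence $p\ge hm/(8\ell)\ge\rho$, as claimed.

Since $\Delta_m\le\Delta_N$, a cycle that starts above $2\varepsilon$ contracts the expected error by the factor $1-\rho$. A cycle that starts at or below $2\varepsilon$ stays there. Induction on $t$ completes the proof. ∎

The method thus needs $O\big((m+Q\log^2Q)\log(\Delta_0/\varepsilon)\big)$ iterations, and a constant error bound $\tau$ leads to a final error $O(\tau Q\log Q)$. In both quantities, the memory divides $\kappa_\gamma$. In the bounds of [2], by contrast, additional memory only worsens the constants.

### 3.2 Large Memory Case

With more memory and slightly more accurate gradients, one cycle reaches the target with probability at least one half. The cost $j\log(e+2Lm/\gamma)$ is then no longer multiplied by the number of digits required.

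**Theorem 3.6.** *Suppose Assumptions A and (3.6) hold, with $\varepsilon<\Delta_0$. Let $J=1+\log(\Delta_0/\varepsilon)$. If*
$$
\theta\le\frac{\epsilon_0}{JQ\log(JQ)},\qquad m\ge\frac{24}{\epsilon_0}\,J^2Q\log^2(JQ),
$$
*then $\mathbb P(\Delta_{tm}>\varepsilon)\le2^{-t}$ for all $t\ge0$.*

*Proof.* In a cycle that starts above $\varepsilon$, apply Lemma 3.4 with $\delta=\varepsilon$ and $h=\epsilon_0/(JQ\log(JQ))$. By monotonicity, the value of $J$ for this cycle is at most the one in the theorem. As before $\ell\le6\log(JQ)$, and the middle term is at most $m/8$.

The last sum in the lemma is at most $J$, because its final term is at most one and the others add up to at most $\log(\Delta_0/\varepsilon)$. Moreover $\ell J/h\le m/4$. Hence $\bar N\le m/2$, and the cycle ends above $\varepsilon$ with conditional probability at most $\mathbb P(N=m)\le1/2$. ∎

## 4 Batch Size and Overlap Size

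In this section the features are $x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. The objective $F$ is the expected risk, and each $O_k$ consists of $b$ fresh points. We write $\tilde x=\Sigma^{-1/2}x$.

### 4.1 Least Squares

Let $f(w;x,z)=\frac12(x^Tw-z)^2$, where $z-x^Tw^\star\sim\mathcal N(0,\sigma^2)$ is independent of $x$ and $\sigma>0$. Assumption A.1 holds with $A=\Sigma$, $\beta=1$ and $D=\infty$. Define
$$
\gamma_j=\lambda_{j+1}+\frac1b\sum_{i>j}\lambda_i\quad(0\le j<d),\qquad\gamma_d=0 .
$$

**Lemma 4.1.** *For every $b\ge1$, Assumption A.3 holds with $\nu=1.6$ and $R=4(b+d+1)/b$. Assumption A.4 holds if $\gamma\ge\gamma_j$.*

*Proof.* Let $u=\Sigma^{1/2}s_k/\|s_k\|$. Splitting each $\tilde x$ into components parallel and orthogonal to $u$ gives
$$
\Sigma^{-1/2}y_k=\|s_k\|\big(\chi u+\sqrt{\chi/b}\;\zeta\big), \tag{4.1}
$$
where $b\chi$ is chi-squared with $b$ degrees of freedom and $\zeta\sim\mathcal N(0,I-uu^T)$ is independent of $\chi$.

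Thus $y_k^Ts_k/c_k=\chi$. The function $\log_+(1/t)$ is convex, so by Jensen's inequality it suffices to treat $b=1$. In that case
$$
\mathbb E\log_+(1/\chi)\le\frac1{\sqrt{2\pi}}\int_{-1}^1\log t^{-2}\,dt<1.6 .
$$

Next, $\tilde Z_k=vv^T$ with $v=\sqrt\chi\,u+\zeta/\sqrt b$, and
$$
\mathbb E\,vv^T=uu^T+(I-uu^T)/b\preceq I .
$$
Taking $\Pi$ to be the projector onto the last $d-j$ eigenvectors of $\Sigma$ gives A.4.

Finally, $v$ is a positively homogeneous function of degree one of $b+d-1$ independent standard normal variables, whose squares sum to $b|v|^2$. Rescaling these variables gives
$$
\mathbb E\big[vv^Te^{|v|^2/R}\big]=\Big(1-\frac2{bR}\Big)^{-(b+d+1)/2}\mathbb E\,vv^T\preceq\sqrt2\,I.\qquad∎
$$

By (4.1), the squared cosine between the whitened sampled and exact curvature vectors is $b\chi/(b\chi+|\zeta|^2)$. Its mean is $b/(b+d-1)$.

Now distribute an i.i.d. training set among $P$ nodes, without looking at its values. At each evaluation an adversary, who knows the training set and the history, selects nodes that together hold a set $S$ of at least $n$ points. We use
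$$
g=\nabla F^S(w),\qquad \tau=256\,\frac{d+P}{n}\,F^S(w),\qquad\alpha=\frac1{300}.
$$

**Corollary 4.2.** *There is an absolute constant $C$ such that, with probability at least $1-2e^{-d}$ over the training set, the following hold for every adversary.*

*(a) If $b=1$, $\gamma\le\lambda_d$, $m\ge Cd\log(2d\lambda_1/\gamma)$ and $n\ge C(d+P)$, then*
$$
\mathbb E\Delta_{tm}\le(3/4)^t\Delta_0+C\sigma^2\frac{d+P}{n}.
$$

*(b) Let $\varepsilon<\Delta_0$ and $J=1+\log(\Delta_0/\varepsilon)$. If, in addition to the conditions of (a),*
$$
m\ge CJ^2\log^2(2J),\qquad n\ge C(d+P)(1+\sigma^2/\varepsilon)\,J\log(2J),
$$
*then $\mathbb P(\Delta_{tm}>\varepsilon)\le2^{-t}$.*

*(c) Let $b\ge1$, $j<d$, $\gamma=\gamma_j$ and $m\ge8j\log(e+2\lambda_1m/\gamma)$. Then $Q\le C(1+\kappa_j/m)\log(2d)$, with $\kappa_j$ as in (1.1). If $\varepsilon<\Delta_0$ and*
$$
n\ge C(d+P)(1+\sigma^2/\varepsilon)\,Q\log Q,
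$$
*then $\mathbb E\Delta_k\le3\varepsilon$ for all $k\ge C(m+Q\log^2Q)(1+\log(\Delta_0/\varepsilon))$.*

*Proof.* Let $M_S$ be the empirical second moment over $S$ of the standard normal vector $(\tilde x,(z-x^Tw^\star)/\sigma)\in\mathbb R^{d+1}$. The singular values of an $|S|\times(d+1)$ standard Gaussian matrix lie within $\sqrt{d+1}+t$ of $\sqrt{|S|}$, except with probability $2e^{-t^2/2}$ [22, Corollary 5.35]. Take $t^2=2(d+P)$ and a union bound over the $2^P$ sets of nodes. With the stated probability, every admissible $S$ satisfies
$$
\|M_S-I\|_{\rm op}\le\eta:=8\sqrt{(d+P)/n}\le1/2 .
$$

Put $v=(\Sigma^{1/2}(w-w^\star),-\sigma)$. Then $F(w)=|v|^2/2$ and $F^S(w)=v^TM_Sv/2$. The whitened gradient error consists of the first $d$ entries of $(M_S-I)v$. Consequently, for all $w$,
$$
\|g-\nabla F(w)\|_*^2\le2\eta^2F(w)\le4\eta^2F^S(w)=\tau\le6\eta^2\big(\sigma^2/2+\Delta(w)\big).
$$
This gives the inequalities of A.2, for any $\varepsilon>0$, with
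$$
\theta=384\,\frac{d+P}{n}\Big(1+\frac{\sigma^2}{\varepsilon}\Big).
$$

For (a) and (b), take $j=d$. If $C$ is large, then (3.6) holds and $\kappa_\gamma\le1+4(d+2)\log d\le m$, so $Q\le600$. Part (a) is Theorem 3.5 with $\varepsilon=C\sigma^2(d+P)/(2n)$, and part (b) is Theorem 3.6.

For (c), note that $\kappa_j\ge1+(d-j)/b$. Hence $R\le8+4(j+\kappa_j)$. Since $m\ge j$, the bound on $Q$ follows, and Theorem 3.5 gives the rest. ∎

For $P\le d$, the final error in (a) has the minimax order for $n$ observations [23]. A one-point overlap therefore costs only a constant factor in accuracy.

Part (c) suggests how to choose the parameters. A memory of order $j+\sqrt{\kappa_j}$, up to logarithms, gives $\widetilde O(j+\sqrt{\kappa_j})$ iterations. If
$$
b\ge\frac{1}{\lambda_{j+1}}\sum_{i>j}\lambda_i,
$$
this is $\widetilde O(j+\sqrt{\lambda_{j+1}/\lambda_d})$, the classical bound for conjugate gradients with $j$ outlying eigenvalues [24]. A larger overlap improves $\kappa_j$ by at most a factor of two.

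For example, when $\lambda_i=i^{-2}$ and the batch is as large as (c) requires, the iteration bounds are as follows, up to logarithms.

| Method | Iterations |
|---|---|
| Gradient descent, exact gradients | $d^2$ |
| Accelerated gradient descent, exact gradients | $d$ |
| Algorithm 1, overlap $1$ | $d^{2/3}$ |
| Algorithm 1, overlap $\sqrt d$ | $d^{1/2}$ |
| Conjugate gradients, exact gradients | $d^{1/2}$ |

### 4.2 Logistic Regression

Let $\phi(t)=\log(1+e^t)$ and $f(w;x,z)=\phi(x^Tw)-z\,x^Tw$, where $z\in\{0,1\}$ has conditional mean $\phi'(x^Tw^\star)$. Here each batch consists of $n$ fresh points.

**Corollary 4.3.** *Let $|\Sigma^{1/2}w^\star|\le r$, $w_0=0$, $b=1$ and $\gamma\le\lambda_d$. There are positive constants $\alpha,C_1,C_2$, depending only on $r$, with the following property. For $p\in(0,1)$, let*
$$
m\ge C_2d\log(2d\lambda_1/\gamma),\qquad K=m\lceil4\log(n/p)\rceil,\qquad\bar d=d+\log\frac{K+1}{p}.
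$$
*If $n\ge C_2\bar d$ and $\tau=C_1\bar d/n$, then $\Delta_K\le C_2\bar d/n$ with probability at least $1-2p$.*

*Proof.* Take $D=\log2\ge\Delta_0$. Each label has conditional probability at least $\frac12e^{-|x^Tw^\star|}$. By the Cauchy–Schwarz inequality,
$$
F(w)\ge\tfrac12\mathbb E\big[e^{-|x^Tw^\star|}\,|x^Tw|\big]\ge\frac{(\mathbb E|x^Tw|^{1/2})^2}{2\,\mathbb Ee^{|x^Tw^\star|}} .
$$
Since $F\le3\log2$ on $\mathcal W$, it follows that $\omega=|\Sigma^{1/2}w|\le r'$ on $\mathcal W$, where $r'$ depends only on $r$. The eigenvalues of the whitened Hessian are $\mathbb E\phi''(\omega G)$ and $\mathbb E[G^2\phi''(\omega G)]$, with $G$ standard normal. They are at most $1/4$ and are bounded away from zero for $\omega\le r'$. Thus A.1 holds with $A=\Sigma/(4\beta)$ and $\beta$ depending only on $r$.

Since $0<\phi''\le1/4$, we have $\tilde Z_k\preceq\beta\tilde x\tilde x^T$. The calculation in Lemma 4.1 gives the first inequality of A.3 with $R=4\beta(d+2)$. For the second, put $\varsigma=|\Sigma^{1/2}s_k|$ and write $x^Ts_k=\varsigma G$. From $0\le\phi'\le1$ and $\frac14e^{-|t|}\le\phi''(t)\le\frac14$ we obtain
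$$
c_k\le\min\{\varsigma,\varsigma^2\},\qquad 
y_k^Ts_k\ge\tfrac14e^{-|x^Tw_k|-1}\min\{\varsigma,\varsigma^2\}\min\{|G|,G^2\}.
$$
As long as $w_k\in\mathcal W$, we may therefore take $\nu=4+r'$.

A whitened sample gradient is $\tilde x$ multiplied by a scalar in $[-1,1]$. Its one-dimensional marginals are therefore sub-Gaussian with an absolute constant. Apply Hoeffding's inequality on a $\frac12$-net of the unit sphere with at most $5^d$ points. For a suitable $C_1\ge1$, each evaluation has $\|g-\nabla F(w)\|_*^2\le\tau$, except with probability $p/(K+1)$. Consider the run in which $g$ is replaced by the exact gradient whenever this bound fails. It agrees with the actual run through iteration $K$ with probability at least $1-p$.

Take $j=d$ and $\alpha=e^{-\nu-2}/8$. Then $Q$ is bounded in terms of $r$, so we can fix $\theta>0$, depending only on $r$, that meets the condition of Theorem 3.5. Put $\varepsilon=\tau/\theta\ge1/n$. For large $C_2$, the modified run satisfies A.2, and the induction in Lemma 3.1 keeps it in $\mathcal W$. Also (3.6) holds, $\rho=1/4$ and $2\varepsilon\le C_2\bar d/n$. Theorem 3.5 and Markov's inequality give
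$$
\mathbb P(\Delta_K>2\varepsilon)\le(3/4)^{K/m}\,\frac{\Delta_0}{2\varepsilon}\le p.\qquad∎
$$

### 4.3 Scaling of the Steps

We return to least squares, now with exact gradients and $\tau=0$. Then $c_k/q_k$ is the ratio of the trial step to the exact line search step. The proof of Lemma 3.3 also applies with $N=m$. It shows that the mean of $\log(c_k/q_k)$ over a cycle is at most $\log\alpha+3$, provided that $\gamma\ge\gamma_j$ and $m$ satisfies (3.6). The next result shows that a tail sum cannot be omitted from this condition.

**Proposition 4.4.** *For any $\alpha,\gamma>0$, $b\ge1$ and $m<d$,*
$$
\frac1m\sum_{k<m}\mathbb E\log\frac{c_k}{q_k}\ \ge\ \log\alpha+\frac{m-1}{m}\log\frac{\sum_{i>m}\lambda_i}{60\,b\gamma}-\frac1m\log\frac{\gamma}{\lambda_d}.
$$

*Proof.* Use whitened coordinates, in which the Hessian is $I$ and $H_0$ has eigenvalues $\lambda_i/\gamma$. Whether or not step $k$ is accepted, $g_{k+1}$ is determined before $O_k$ is drawn, and
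$$
s_k^Tg_{k+1}\le-q_k/4,\qquad |g_k|/4\le|g_{k+1}|\le|g_k| .
$$
By (2.1), (3.4) and (4.1), the logarithms of the extreme eigenvalues of $H_k$ are integrable. Hence so are $\log q_k$ and $\log c_k$.

For $k\le m-2$, equations (2.1) and (4.1) give $q_{k+1}\ge\alpha\,\psi^TH_k\psi$, where
$$
\psi=V_kg_{k+1}=(I-uu^T)g_{k+1}-\frac{u^Tg_{k+1}}{\sqrt{b\chi}}\,\zeta,\qquad (u^Tg_{k+1})^2\ge\frac{q_k^2}{16c_k}.
$$
By Anderson's inequality, shifting a centered Gaussian vector cannot increase the probability of a centered ellipsoid. We may therefore drop the first term of $\psi$ when bounding $\mathbb E_k\log\psi^TH_k\psi$ from below.

The quadratic forms of $H_k$ and $H_0$ agree on the orthogonal complement of $s_0,\dots,s_k$, which has dimension at least $d-m$. Thus $\zeta^TH_k\zeta$ is a weighted sum of squared standard normal variables, with total weight at least $\sum_{i>m}\lambda_i/\gamma$. We use the concavity of the logarithm, the bound $\mathbb E\log G^2>-1.28$ for standard normal $G$, and $\mathbb E\log\chi\le0$. These give
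$$
\mathbb E_k\log q_{k+1}\ge\log q_k-\log\frac{c_k}{q_k}+\log\frac{\alpha\sum_{i>m}\lambda_i}{60\,b\gamma}.
$$
Sum over $k\le m-2$. The claim follows from $c_{m-1}/q_{m-1}\ge q_{m-1}/|g_0|^2$ and $q_0\ge\alpha\lambda_d|g_0|^2/\gamma$. ∎

## 5 Final Remarks

The analysis gives the three parameters of the multi-batch method separate roles. The batch size sets the statistical accuracy. The memory removes the leading eigenvalues and divides the remaining condition number. The overlap controls the part of the spectrum that the memory does not cover, and once the memory covers all of it, one data point is enough.

Our results have limits. They require a known bound on the gradient error, and their constants are too conservative for direct use. Proposition 4.4 concerns the scaling of the steps and is not a lower bound on the number of iterations. We do not know whether Theorem 3.5 remains true when the oldest pair is discarded at every iteration, because deleting a pair can increase the potential in Lemma 3.2. Nonconvex objectives are not covered.
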